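# Few experiments solve a causal model with autonomous mechanisms and unique solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many experiments on isolated mechanisms are needed to predict the behavior of a causal system with feedback. The model is known, the values of its error terms are not, and we count experiments rather than computation. Unique solvability alone is known not to give a polynomial bound. We show that it does when the mechanisms are *autonomous*: each equation has its own error term, and every combination of error values is allowed.

For $n$ variables with at most $q$ values each, an expected $O(n^2q\log q)$ experiments on a unit determine any chosen potential response with certainty. If each subject can be used only once, polynomially many trials estimate an interventional probability, provided that the errors are independent and accuracy is averaged over independent priors on the mechanisms. For binary variables with independent errors, $n(n+1)/2$ trials simulate any experiment exactly.

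For autonomous Lipschitz equations on the unit cube, an approximate solution can be found with a number of experiments polynomial in $n$, the number of digits involved, and the largest number of well-separated approximate solutions. The polynomial query bound for contractions in the maximum norm is thus a case of a principle that does not require contraction.

## 1. Introduction

Galles and Pearl [9] based their axioms of causal relevance on structural equations that have a unique solution under every intervention. Feedback is permitted, and the responses of such a model obey three laws: composition, effectiveness, and reversibility. Halpern [12] built a complete axiomatization around these laws. Essentially the same class of models underlies the current theory of cyclic causal models [4].

The purpose stated in the conclusion of [9] is to explain how the results of some experiments let us predict another. A complete axiomatization tells us which predictions follow from a body of results. It does not tell us how large that body must be.

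In a recursive model the answer is simple. We examine the mechanisms one at a time, in causal order, giving each the values produced by its predecessors. After $n$ experiments we know what the assembled system will do. With feedback there is no first mechanism. Reversibility lets us confirm a proposed outcome, but there are exponentially many outcomes to propose. Even for binary variables, no procedure succeeds on all uniquely solvable systems with polynomially many experiments [7].

We show that the difficulty disappears under an assumption in the spirit of Haavelmo's autonomy [11]: the mechanisms can vary separately. A model that guarantees a unique solution for every combination of its mechanisms must rule out each pair of rival outcomes within a single mechanism. One well-chosen experiment can then refute many rivals at once. We obtain three kinds of bounds.

- **One unit.** With at most $q$ values per variable, an expected $O(n^2q\log q)$ experiments determine a potential response (Theorem 5). The causal graph and the form of the equations are unrestricted.
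- **A population with independent errors.** If the prior treats the mechanisms independently, $O(n^3q\log q/\varepsilon^4)$ trials on fresh subjects estimate an interventional probability with Bayesian mean squared error at most $\varepsilon^2$ (Theorem 7). For binary variables no prior is needed, and we also characterize the probabilities that can arise (Theorem 8).
- **Continuous variables.** For Lipschitz equations on the unit cube with few well-separated approximate solutions, a deterministic polynomial bound holds (Theorem 10). It covers systems known only through a Lipschitz bound and the signs of their influences, provided that every feedback loop is negative.

To our knowledge, no polynomial bound was previously known under autonomy and uniqueness alone. The closest results concern contractions [6,13], and we compare them with ours in Section 5.3. All our bounds count experiments. We make no claim about the time needed to choose them.

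Section 2 gives the definitions. Sections 3, 4, and 5 treat the three settings in turn. Appendix A gives lower bounds.

## 2. Causal models and local experiments

**Definition 1** (*Causal model*). A causal model consists of variables $X_1,\dots,X_n$, a nonempty set $U$ of *units*, and equations
$$X_i=f_i(X_{-i},u),\qquad i=1,\dots,n,$$
where $X_{-i}$ lists the variables other than $X_i$. A *state* assigns a value to every variable. A *submodel* replaces the equations of some set $X$ of variables by $X=x$. Every submodel, including the model itself, must have exactly one solution for every unit. We write $V_x(u)$ for this solution, and $V(u)$ when nothing is held fixed.

Until Section 5, the variable $X_i$ has finitely many values, say $q_i\ge2$. We put
$$q=\max_i q_i,\qquad Q=\sum_i q_i,\qquad N=\prod_i q_i .$$

**Definition 2** (*Autonomy*). A model is *autonomous* if $U=U_1\times\dots\times U_n$ and $f_i$ depends on $u$ only through $u_i$.

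Autonomy concerns the range of the errors and says nothing about their distribution. One may also read $U_i$ as the set of functions that our background knowledge allows for the $i$th equation. Identifying values that give the same function, we may take $U_i$ finite. Its size can be doubly exponential in $n$, so we cannot hope to identify the unit.

**Definition 3** (*Local experiment*). For a state $v$, the local experiment $(i,v)$ holds $X_{-i}$ at $v_{-i}$ and observes $X_i$. It *passes* if the result is $v_i$. In an autonomous model we say that $u_i$ *accepts* $v$ if $f_i(v_{-i},u_i)=v_i$.

A *procedure* knows the model but not the unit, and chooses local experiments adaptively. A submodel of an autonomous model is an autonomous model on the remaining variables, and its local experiments are local experiments of the original. We therefore state our results for $V(u)$. They apply equally to each $V_x(u)$.

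Say that two states *conflict at $i$* if no value of $U_i$ accepts both. We will use two properties.

**Lemma 4.** *In an autonomous model, the following hold.*

*(Exclusion) Any two distinct states conflict at some $i$.*

*(Exchange) Fix $i$, a unit $u'$, and a value $u_i$. Among the $q_i$ states $V_{X_i=a}(u')$, exactly one is accepted by $u_i$, and it equals $V(u_i,u'_{-i})$.*

**Proof.** If two states conflict nowhere, choose for each $i$ a value accepting both. By autonomy these values form a unit, which has two solutions. This proves exclusion.

The states $V_{X_i=a}(u')$ are exactly the states accepted by all $u'_j$ with $j\ne i$. Such a state is accepted by $u_i$ if and only if it is a solution for the unit $(u_i,u'_{-i})$. There is exactly one such solution. □

## 3. Predicting the response of one unit

### 3.1. A polynomial bound

**Theorem 5.** *For every autonomous model with finite domains, there is a randomized procedure that, on every unit $u$, stops with probability one and returns $V(u)$. Its expected number of local experiments is at most*
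$$\lceil Q\ln N\rceil+Q=O(n^2q\log q).$$

Appendix A shows that the linear dependence on $q$ is necessary. Errors shared within small groups of equations can also be tolerated.

**Corollary 6.** *Suppose that the variables of a finite causal model are partitioned into blocks of size at most $c$. Suppose that $U$ is a product with one factor per block, and that each equation depends on $u$ only through the factor of its block. Then an expected $O(c\,n^2q^c\log q)$ local experiments determine $V(u)$.*

### 3.2. Proofs

**Proof of Theorem 5.** The procedure keeps a set $C$ of candidates, initially all $N$ states. When an experiment $(i,v)$ passes, it deletes every candidate that conflicts with $v$ at $i$. The true solution is never deleted, because the true $u_i$ accepts both it and $v$. The procedure stops when one candidate remains.

Let $e_i(v)$ be the number of current candidates that conflict with $v$ at $i$. By exclusion, every state $v$ satisfies
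$$\sum_i e_i(v)\ge |C|-1. \tag{1}$$

Consider the finite zero-sum game in which we choose an experiment $(i,v)$ and an opponent chooses a unit $u$. Our payoff is the number of deletions, namely $e_i(v)$ if $u_i$ accepts $v$, and zero otherwise. We claim that the value of this game is at least $(|C|-1)/Q$.

Let $\pi$ be any mixed strategy of the opponent, and let $\bar\pi$ be the product of its $n$ marginals. By autonomy, $\bar\pi$ is a distribution on units. We reply as follows:

1. Draw $u'$ from $\bar\pi$.
2. Draw a pair $(i,a)$ uniformly from the $Q$ pairs consisting of an index and a value of $X_i$.
3. Choose the experiment $(i,V_{X_i=a}(u'))$.

By exchange, our expected payoff is
$$\frac1Q\sum_i \mathbb E\,e_i\big(V(u_i,u'_{-i})\big),$$
where $u\sim\pi$ and $u'\sim\bar\pi$ are independent. For each $i$, the unit $(u_i,u'_{-i})$ has distribution $\bar\pi$. Hence the payoff equals
$$\frac1Q\,\mathbb E\sum_i e_i\big(V(u')\big),$$
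which is at least $(|C|-1)/Q$ by (1).

By the minimax theorem, some distribution on experiments achieves this payoff against every unit. The procedure draws its next experiment from such a distribution. If $C_t$ is the candidate set after $t$ steps, left unchanged once the procedure stops, then
$$\mathbb E\,(|C_t|-1)\le N(1-1/Q)^t .$$
The right side also bounds the probability that more than $t$ experiments are needed. It is at most 1 at $t_0=\lceil Q\ln N\rceil$. The expected number of experiments is therefore at most $t_0+\sum_{s\ge0}(1-1/Q)^s=t_0+Q$. □

**Proof of Corollary 6.** Treat each block as one variable, whose mechanism returns the solution of that block with all other variables held fixed. This gives an autonomous model with the same $N$ and with $Q\le nq^c$. The procedure of Theorem 5 uses only whether an experiment passes. A block passes exactly when all its equations hold, which takes at most $c$ local experiments to check. □

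### 3.3. Autonomy and communication complexity

The sets $\{u:V(u)=v\}$ partition $U$ into product sets. Aho, Ullman, and Yannakakis [1] and Yannakakis [21] turned two-party partitions of this kind into short communication protocols, and our use of exclusion follows their idea. In those protocols a player inspects its entire input and announces a useful set containing it. An experimenter sees only one entry of an exponentially large table at a time. Exchange and the minimax argument find a useful entry.

## 4. Predicting the response of a population

It is often impossible to experiment twice on the same subject. In this section a *population* is a product distribution $\mu=\mu_1\times\dots\times\mu_n$ on the units of an autonomous model, so the errors are independent. A *trial* is a local experiment on a fresh subject drawn from $\mu$.

Let $K_i(v)$ be the probability that the trial $(i,v)$ passes, and let $P$ be the distribution of $V(u)$. A state is the solution exactly when every mechanism accepts it. Applying this to the model and to the $q_i$ submodels $X_i=a$ gives
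$$P(v)=\prod_iK_i(v),\qquad \sum_v\prod_{j\ne i}K_j(v)=q_i. \tag{2}$$

### 4.1. Independent priors

We first let the unknown distributions $\mu_1,\dots,\mu_n$ have independent priors. This is the assumption of global parameter independence used for Bayesian networks [18]. The individual priors are arbitrary.

**Theorem 7.** *Fix an autonomous model with finite domains and independent priors on $\mu_1,\dots,\mu_n$. There is a randomized rule for choosing trials with the following property. For every $T\ge1$ and every set $A$ of states, the posterior mean $\hat P_T(A)$ after $T$ trials satisfies*
$$\mathbb E\big(\hat P_T(A)-P(A)\big)^2\le 2\sqrt{\frac{nQ\ln N}{T}} .$$
*The expectation is over the prior and the trials.*

The proof charges each trial to the entropy of a single outcome. This accounting is borrowed from Russo and Van Roy [17] and from Montanari's pinning argument [16].

**Proof.** We record only which trials were made and whether they passed. Let $W$ be an imaginary outcome, drawn from $P$ independently of the trials given $\mu$.

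Fix a history $h$ of positive probability. Its likelihood is a product of functions of the separate $\mu_i$, so these remain independent given $h$. By (2), they also remain independent given $h$ and $W=w$. Put
$$k_i(v)=\mathbb E[K_i(v)\mid h],\qquad k_i^w(v)=\mathbb E[K_i(v)\mid h,W=w].$$
Then $p=\prod_i k_i$ and $p^w=\prod_i k_i^w$ are the corresponding posterior means of $P$, so both are probability distributions. Moreover, $p$ is the distribution of $W$ given $h$. Sums over $w$ below omit states with $p(w)=0$.

Choose the next trial $(i,v)$ with probability
$$\lambda(i,v)=\frac1Q\prod_{j\ne i}k_j(v).$$
By (2) and posterior independence,
$$\sum_{i,v}\lambda(i,v)=1,\qquad \sum_{i,v}\lambda(i,v)k_i(v)=\frac nQ. \tag{3}$$
The mutual information between $W$ and the record of this trial, given $h$, is
$$I(h)=\sum_{w,i,v}p(w)\lambda(i,v)\,d\big(k_i^w(v)\,\|\,k_i(v)\big),$$
where $d$ is the binary relative entropy in nats.

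We now bound the posterior variance in terms of $I(h)$. Since $\mathbb E[P(A)^2\mid h]=\sum_{w\in A}p(w)p^w(A)$, and since $p$ and $p^w$ both have total mass one,
$$\operatorname{Var}(P(A)\mid h)=\sum_{w\in A}p(w)\big(p^w(A)-p(A)\big)\le\sum_{w,v}p(w)\big(p(v)-p^w(v)\big)^+ .$$
For nonnegative numbers $t_i$ we have $1-\prod_it_i\le\sum_i(1-t_i)^+$. Taking $t_i=k_i^w(v)/k_i(v)$ when $p(v)>0$ gives
$$\big(p(v)-p^w(v)\big)^+\le Q\sum_i\lambda(i,v)\big(k_i(v)-k_i^w(v)\big)^+ ,$$
and this is trivial when $p(v)=0$. Relative entropy dominates squared Hellinger distance, so
$$(a-b)^+\le2\sqrt a\,\big|\sqrt a-\sqrt b\big|\le 2\sqrt{a\,d(b\,\|\,a)} .$$
Combining these inequalities with Cauchy–Schwarz and (3), we obtain
$$\operatorname{Var}(P(A)\mid h)\le 2Q\sqrt{n/Q}\,\sqrt{I(h)}=2\sqrt{nQ\,I(h)} .$$

Let $h_t$ be the history after $t$ trials. By the chain rule, $\sum_{t<T}\mathbb E\,I(h_t)$ is at most the entropy of $W$, and hence at most $\ln N$. So some $t<T$ has $\mathbb E\,I(h_t)\le(\ln N)/T$. By Jensen's inequality, the expected posterior variance at that time obeys the stated bound. The expected posterior variance cannot increase with $t$, and at time $T$ it equals the mean squared error. □

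### 4.2. Binary variables

For binary variables we can dispense with the prior.

**Theorem 8.** *Let all variables take the values 0 and 1.*

*(i) Numbers $\theta_i(v_{-i})\in[0,1]$ are the probabilities of $X_i=1$ under the interventions $X_{-i}=v_{-i}$, in some autonomous model with independent errors, if and only if the following holds: for any two distinct states $v,w$ there is an $i$ with*
$$v_i\ne w_i\quad\text{and}\quad\theta_i(v_{-i})=\theta_i(w_{-i}).$$

*(ii) Every autonomous model has a deterministic procedure that makes at most $n(n+1)/2$ local experiments and has two properties. If all the experiments are run on a unit $u$, it returns $V(u)$. If each is run on a fresh subject from a population with independent errors, it returns a state distributed exactly as $P$.*

Part (ii) extends forward sampling in Bayesian networks [14] to binary models with feedback. For example, let $U_i$ consist of two bits $a_i,b_i$, take indices modulo 3, and set
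$$X_i=\begin{cases}b_i&\text{if }(X_{i+1},X_{i+2})=(0,1),\\ a_i&\text{otherwise.}\end{cases} \tag{4}$$
This system satisfies the criterion of Lemma 9 below, although every variable depends on both of the others. The unit with all $a_i=0$ and $b_i=1$ is a process without causal order studied in [3].

Call states $v,w$ *$i$-equivalent* if $f_i(v_{-i},u_i)=f_i(w_{-i},u_i)$ for all $u_i$. The next lemma is a form of Keller's condition for cube tilings and minimal box partitions; see [10]. For a single unit it is the criterion of Szabó and Welzl [19].

**Lemma 9.** *Binary equations $X_i=f_i(X_{-i},u_i)$, with $u$ ranging over $U_1\times\dots\times U_n$, form a causal model if and only if any two distinct states $v,w$ are $i$-equivalent for some $i$ with $v_i\ne w_i$.*

**Proof.** Suppose the condition holds. Fix a unit and a submodel whose free variables have index set $S$. The map
$$v\mapsto\big(v_i\oplus f_i(v_{-i},u_i)\big)_{i\in S}$$
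is injective on the $2^{|S|}$ states that agree with the intervention. It therefore takes the value zero exactly once.

Conversely, suppose the equations form a causal model. Call a mechanism for $X_i$ *admissible* if it is constant on the $i$-equivalence classes. We prove by induction on $j$ that every submodel has a unique solution when the first $j$ mechanisms are admissible and the rest come from the model. The case $j=0$ is the hypothesis.

For the step, fix all the mechanisms except the $j$th, and fix a submodel. If it holds $X_j$ fixed, the induction hypothesis applies. Otherwise, let $v^0,v^1$ be its unique solutions when $X_j$ is also held at 0 and at 1. With mechanism $g$ for $X_j$, the solutions of the submodel are those $v^a$ with $g(v^a)=a$. There is exactly one if and only if $g(v^0)=g(v^1)$. By induction this equality holds for every $g=f_j(\cdot,u_j)$. Thus $v^0$ and $v^1$ are $j$-equivalent, and the equality holds for every admissible $g$.

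If distinct states $v,w$ violated the condition, we could choose admissible mechanisms with $g_i(v)=v_i$ and $g_i(w)=w_i$ for all $i$. The resulting system would have two solutions, a contradiction. □

**Proof of Theorem 8.** (i) States that are $i$-equivalent have equal $\theta_i$, so Lemma 9 gives necessity. For sufficiency, take independent errors uniform on $[0,1]$, and set $X_i=1$ exactly when $u_i<\theta_i(X_{-i})$. States with equal $\theta_i$ are then $i$-equivalent, so Lemma 9 applies.

(ii) Attach a bit to each pair consisting of an index $i$ and an $i$-equivalence class. The bit records the response of $X_i$ on that class, and one experiment reads it. A state $v$ *prescribes* $n$ bits: for each $i$, the value $v_i$ for the bit of its own $i$-class. By Lemma 9, any two states prescribe opposite values for some bit. Every assignment of the bits is a system of admissible mechanisms, so it meets the prescriptions of exactly one state.

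In each round, choose a state consistent with the bits read so far, and read its unread bits. Return it if all its prescriptions are met.

The state chosen in round $t$ disagrees with the state of each earlier round $s$ on some bit. Both were consistent at the start of round $s$, so that bit was first read in round $s$. Thus round $t$ reads at most $n-t+1$ new bits, for a total of at most $n(n+1)/2$.

On one unit, the output is $V(u)$. With fresh subjects, we may imagine an independent subject drawn in advance for every bit. The output is $v$ exactly when its $n$ prescriptions are met. This has probability $\prod_iK_i(v)=P(v)$. □

## 5. Continuous variables

### 5.1. Systems with few solutions

Let the variables range over $[0,1]$, and let $\|\cdot\|$ be the maximum norm. An *autonomous $L$-Lipschitz system* consists of arbitrary nonempty sets $U_i$ and functions
$$f_i:[0,1]^n\times U_i\to[0,1]$$
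that are $L$-Lipschitz in the state. Its units are all the elements of $\prod_iU_i$, and a local experiment returns one value $f_i(v,u_i)$. We no longer assume uniqueness, and we allow $f_i$ to depend on $v_i$.

Write $r_i(v,u_i)=v_i-f_i(v,u_i)$, and let $r(v,u)$ be the vector of these residuals. A state $v$ is a *$\delta$-solution* for $u$ if $\|r(v,u)\|\le\delta$. A set of states is *$\varepsilon$-separated* if its members are pairwise more than $\varepsilon$ apart.

**Theorem 10.** *Let $0<\delta\le\frac12$, $\varepsilon>0$, and $k\ge1$. Suppose that no unit of an autonomous $L$-Lipschitz system has an $\varepsilon$-separated set of more than $k$ $\delta$-solutions. Then a deterministic procedure finds a $(\delta+(L+1)\varepsilon)$-solution for every unit, using*
$$O\Big(k\,n^3\log^2\frac{L+1}{\delta}\Big)$$
*local experiments.*

A quantitative form of uniqueness lets us locate the solution itself.

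**Corollary 11.** *Let $\kappa\ge1$ and $0<\eta\le\frac12$. Suppose that an autonomous $L$-Lipschitz system satisfies*
$$\|v-w\|\le\kappa\,\|r(v,u)-r(w,u)\|\qquad\text{for all }u,v,w. \tag{5}$$
*Then each unit has exactly one solution, and $O\big(n^3\log^2(\kappa(L+1)/\eta)\big)$ local experiments locate it to within $\eta$.*

For example, consider the qualitative models of economics [2], in which only the directions of the influences are known. Let $G$ be a directed graph without self-loops whose edges carry signs. A mechanism $f_i$ *obeys* $G$ if $\partial_jf_i$ is nonnegative, nonpositive, or zero according as the edge $j\to i$ is positive, negative, or absent.

**Corollary 12.** *Suppose that every directed cycle of $G$ has an odd number of negative edges. Let the unknown mechanisms $f_i:[0,1]^n\to[0,1]$ be continuously differentiable, obey $G$, and satisfy $\sum_j|\partial_jf_i|\le L$. For $0<\eta\le\frac12$, their unique solution can be located to within $\eta$ by*
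$$O\big(n^3\,(n\log(L+2)+\log(1/\eta))^2\big)$$
*local experiments.*

The loop gains here may be exponentially large, and iterating the equations need not converge.

### 5.2. Proofs

The role of exchange is now played by Gale's $n$-dimensional Hex theorem [8], which we use in the following form.

> Color the grid $\{0,1/m,\dots,1\}^n$ with colors $1,\dots,n$. Then for some $i$ there is a path of points of color $i$ from the face $v_i=0$ to the face $v_i=1$, with consecutive points at distance $1/m$.

**Proof of Theorem 10.** Let $m=\lceil(L+1)/\delta\rceil$, let $\Omega$ be the grid above, and let $B=|\Omega|=(m+1)^n$. At any stage, let $U_i'$ be the set of values of $U_i$ consistent with the experiments made on $X_i$.

Say that $i$ *permits* a set $Z\subseteq\Omega$ if some $u_i\in U_i'$ has $|r_i(z,u_i)|\le\delta$ for all $z\in Z$. Let $\mathcal C$ be the family of $\varepsilon$-separated sets permitted by every $i$. By autonomy, each member of $\mathcal C$ consists of $\delta$-solutions of a single unit, so it has at most $k$ points. The family can only shrink, and it always contains the empty set. Hence
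$$1\le|\mathcal C|\le(B+1)^k. \tag{6}$$

Call $Z$ *near* $v$ if it has a point within $\varepsilon$ of $v$. Each round of the procedure falls under one of two cases.

*Case 1: for some $v\in\Omega$, at least a quarter of the members of $\mathcal C$ are near $v$.* Measure all $n$ residuals at $v$. If $v$ is a $(\delta+(L+1)\varepsilon)$-solution, stop. Otherwise some $|r_i(v)|$ exceeds that tolerance. Since $r_i$ is $(L+1)$-Lipschitz, every value of $U_i$ that remains consistent has $|r_i(z)|>\delta$ whenever $\|z-v\|\le\varepsilon$. All the sets near $v$ therefore leave $\mathcal C$.

*Case 2: there is no such $v$.* Fix any $v\in\Omega$. Consider the members $Z$ that are not near $v$ and satisfy $Z\cup\{v\}\in\mathcal C$. Adding $v$ maps them injectively into the members near $v$, so they too make up less than a quarter of $\mathcal C$.

Thus, for more than half of the members $Z$, the set $Z\cup\{v\}$ is $\varepsilon$-separated but is not in $\mathcal C$. For each such $Z$, some index fails to permit $Z\cup\{v\}$. Color $v$ with an index that fails for at least $|\mathcal C|/(2n)$ members.

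Having colored the whole grid, take a path of some color $i$ as in the Hex theorem, without repeated points. Since $f_i$ takes values in $[0,1]$, we have $r_i\le0$ at its start and $r_i\ge0$ at its end. Bisection along the path uses at most $\lceil\log_2B\rceil$ experiments to find consecutive points $v,v'$ with
$$r_i(v)\le0\le r_i(v').$$
These inequalities hold for every value of $U_i$ that remains consistent. Each such value therefore has $|r_i(v)|\le(L+1)/m\le\delta$.

Consequently, if $i$ permits $Z$ after the round, then it permitted $Z\cup\{v\}$ before the round. Since $v$ has color $i$, at least $|\mathcal C|/(2n)$ members leave $\mathcal C$.

In both cases, a round that does not stop multiplies $|\mathcal C|$ by at most $1-1/(4n)$. By (6), there are at most $1+4nk\ln(B+1)$ rounds. Each uses at most $\lceil\log_2B\rceil$ experiments, because $n\le\log_2B$. Finally, $\log B=O(n\log((L+1)/\delta))$. □

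**Proof of Corollary 11.** Brouwer's theorem gives a solution, and (5) makes it unique. Any two $\delta$-solutions are within $2\kappa\delta$ of each other. Apply Theorem 10 with
$$k=1,\qquad \varepsilon=2\kappa\delta,\qquad \delta=\frac{\eta}{\kappa(1+2\kappa(L+1))}.$$
The output has residual at most $\eta/\kappa$. By (5), it is within $\eta$ of the solution. □

**Proof of Corollary 12.** Let $U_i$ be the set of all mechanisms allowed for $X_i$. This defines an autonomous $L$-Lipschitz system. The mean value theorem, applied to each equation separately, gives
$$r(v,u)-r(w,u)=(I-J)(v-w),$$
where row $i$ of $J$ is the gradient of $f_i$ at some point.

Expand $\det(I-J)$ over families of vertex-disjoint cycles, as in [2]. Each cycle contributes a factor equal to minus the product of its entries of $J$, and this factor is nonnegative. The empty family contributes 1, so $\det(I-J)\ge1$. Every cofactor has absolute value at most $(L+1)^{n-1}$. Hence (5) holds with $\kappa=n(L+1)^{n-1}$. □

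### 5.3. Autonomy and contraction

Chen, Li, and Yannakakis [6] proved that polynomially many evaluations find an approximate fixed point of a contraction in the maximum norm. They too shrink a set of candidates and count only evaluations. Haslebacher, Lill, Schnider, and Weber [13] extended the result to the other $\ell_p$ norms.

A map contracts the maximum norm by a factor $1-\gamma$ exactly when each of its coordinates is $(1-\gamma)$-Lipschitz. These maps therefore form an autonomous system, and (5) holds with $\kappa=1/\gamma$. Corollary 11 recovers a polynomial bound for them, though the bound in [6] is sharper. Theorem 10 needs no contraction, monotonicity, or convexity, and it allows several solutions. It does not subsume [13], since contraction in the other norms constrains the equations jointly.

### 5.4. Why neither assumption suffices alone

The class of all $L$-Lipschitz maps of the cube into itself is autonomous, but its members may have very many solutions. For a sufficiently large constant $L$, Hirsch, Papadimitriou, and Vavasis [15] proved an exponential lower bound for deterministic procedures on this class.

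In the other direction, a binary system orients each edge of the cube toward the value that the corresponding mechanism selects. Unique solvability then says that every face has a unique sink [19]. Letting one shared error range over all such orientations gives a causal model without autonomy. Finding its solution takes superpolynomially many evaluations, even when the orientation is acyclic [7].

## 6. Conclusion

Can a system with feedback be predicted from a modest number of experiments on its parts? Unique solvability makes such a prediction well defined. Autonomy makes the number of experiments polynomial, for finite variables and for well-conditioned Lipschitz systems. In this respect the two assumptions together do the work that a causal ordering does in a recursive model.

Three questions remain. We do not know whether randomization is needed in Theorem 5 when $q\ge3$. We do not know whether Theorem 7 has a version without priors when $q\ge3$. Finally, for deterministic procedures on binary models, the optimal exponent of $n$ lies between $\log_34$ and 2.

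## Appendix A. Lower bounds for autonomous models

**Proposition 13.**

*(i) For even $n$ and every $q\ge2$, there is an autonomous model in which every error-free procedure needs an expected $n(q-1)/4$ local experiments or more on some unit.*

*(ii) For $n=3^h$, there is a binary autonomous model in which every deterministic procedure needs at least $4^h=n^{\log_34}$ local experiments on some unit.*

**Proof.** (i) Let $X$, $Y$, and $u$ range over the integers modulo $q$. Set $Y=X$. Set $X=Y$ if $Y=u$, and $X=Y+1$ otherwise. Every submodel has a unique solution, and the unperturbed solution is $(u,u)$.

An experiment reveals at most whether one chosen value equals $u$. An error-free procedure must find $u$ or exclude all the other values. For uniform $u$ this takes at least $(q-1)/2$ experiments on average. Now take $n/2$ independent copies.

(ii) The model (4) suggests the Boolean function
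$$\varphi=abc+a'(1-b)c+b'(1-c)a+c'(1-a)b .$$
Its inputs are partitioned into eight *patterns*, on each of which $\varphi$ is constant:

- $(a,b,c)=(0,0,0)$ and $(a,b,c)=(1,1,1)$;
- $(b,c)=(0,1)$ together with either value of $a'$;
- the four cyclic shifts of the last two patterns.

Each pattern fixes exactly one of $a,a'$, one of $b,b'$, and one of $c,c'$.

Setting any one argument of $\varphi$ to zero leaves a polynomial of degree 3. Decision-tree depth is at least degree [5], so $\varphi$ has depth at least 4. Let $\varphi_0$ be a single bit, and obtain $\varphi_{h+1}$ by substituting six disjoint copies of $\varphi_h$ into $\varphi$. Depth is multiplicative under such composition of total Boolean functions [20], so $\varphi_h$ has depth at least $4^h$.

We assign the input bits of $\varphi_h$ to $3^h$ variables recursively. The copies substituted for $a$ and $a'$ share one group of variables. Those for $b,b'$ share a second group, and those for $c,c'$ share a third. Refining the eight patterns recursively partitions the inputs into subcubes. Each subcube fixes exactly one bit of each variable, and $\varphi_h$ is constant on it.

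Each subcube contains a fraction $2^{-n}$ of the inputs, so there are $2^n$ of them. Label each by its vector of fixed values. Any two fix some common bit oppositely, so every state labels exactly one subcube.

Let $u_i$ consist of the bits assigned to $X_i$. Let $f_i(v,u_i)$ be the value in $u_i$ of the bit that the subcube labeled $v$ fixes for $X_i$. Two states differing only at $i$ must use the same bit of $X_i$, so $f_i$ does not depend on $v_i$. By Lemma 9, these equations form an autonomous causal model.

The solution $V(u)$ labels the subcube containing $u$, and so determines $\varphi_h(u)$. Each local experiment reads one bit. Hence at least $4^h$ experiments are needed. □
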